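# One Unflipped Neuron Suffices: Global Learning Dynamics of Curl Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Curl descent reverses the sign of plasticity at the outgoing synapses of selected neurons. For two-layer linear networks, Ninou, Kadmon and Cayco-Gajic found a phase transition at which typical zero-error solutions lose linear stability. Whether the network actually learns was left open on both sides of this transition. Here we study the nonlinear dynamics of their model, at every network size and with arbitrary flips in both layers. For a generic teacher, we prove that the loss tends to zero from almost every initialization if and only if the hidden layer has no flips and at least one readout synapse is unflipped. The readout transition therefore does not limit learning. For small initial weights, the same criterion separates exponential convergence from failure to converge to any solution. For large Gaussian networks, we bound the learning time independently of the dimension, in a region strictly containing the stable readout phase. We also give a closed-form compression ratio beyond which hidden-layer flips prevent convergence. The main tool is a quantity that decreases whenever the error changes direction, even while the loss rises.

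## 1 Introduction

Convergence proofs for learning rules usually begin with a decreasing loss. Biological plasticity offers no such guarantee, since synapses can respond to the same signal with opposite signs. Ninou, Kadmon and Cayco-Gajic [1] captured this in a tractable rule, curl descent, under which some synapses ascend the gradient while the others descend it.

Their main analytical result is a phase diagram. They linearize at a zero-error solution, assume that its weights have Gaussian statistics, and locate the loss of stability at infinite width when one of the two layers contains flips. This does not determine the outcome of training, because a network can leave an unstable solution and settle on another. Their simulations show exactly that for readout flips, and they name the global dynamics as a problem for future work.

We determine which sign patterns allow this model to learn from almost every initialization.

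**Contributions.**

- We give a necessary and sufficient condition on the signs, valid at every width and with no assumption on weight statistics (Theorem 1).
- For small initial weights, we sharpen it to a zero-one law with an explicit exponential rate (Theorem 2).
- Under the Gaussian initialization of [1], we prove a dimension-free learning time throughout the stable readout phase and well beyond it (Theorem 3).
- For hidden-layer flips, we prove that sufficiently compressive networks cannot reach any stable solution, at any initialization scale (Theorem 4).

## 2 Curl flow in the student-teacher setting

We use the model analyzed in [1]. The student has $M$ whitened inputs, $N$ hidden neurons and a scalar output. Its weights are $\theta=(W,a)$, with hidden layer $W\in\mathbb R^{N\times M}$ and readout $a\in\mathbb R^N$. The teacher is a vector $s\in\mathbb R^M$. The error is $E=s-W^\top a$ and the loss is $\mathcal L=\frac12|E|^2$. Curl flow is

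$$\dot W=aE^\top D_1,\qquad \dot a=D_2WE, \tag{1}$$

where $D_1,D_2$ are diagonal with entries $\pm1$. Negative entries of $D_1$ are *hidden-layer flips*, and negative entries of $D_2$ are *readout flips*. Their fractions are $\alpha_h$ and $\alpha_r$, and $c=M/N$ is the compression ratio. We write $\|\cdot\|$ for the operator norm. A trajectory *learns* if it exists for all $t\ge0$ and $\mathcal L\to0$.

**Local stability.** Differentiating the error gives

$$\dot E=-KE,\qquad K=\rho D_1+W^\top D_2W,\qquad \rho=|a|^2. \tag{2}$$

At a *solution*, meaning a point with $E=0$, the nonzero eigenvalues of the Jacobian are those of $-K$ [1, §4.2]. The phase diagram of [1] records whether $K$ is positive definite for independent weights

$$W_{ij}\sim\mathcal N(0,1/M),\qquad a_i\sim\mathcal N(0,1/N). \tag{3}$$

**Conserved matrices.** Let $(W_+,a_+)$ collect the $N_+$ hidden neurons with unflipped readout, and let $(W_-,a_-)$ collect the others. By (1),

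$$\tfrac{d}{dt}\,W_\pm D_1W_\pm^\top=a_\pm(W_\pm E)^\top+(W_\pm E)a_\pm^\top=\pm\tfrac{d}{dt}\,a_\pm a_\pm^\top .$$

Hence the matrices

$$\Lambda=W_+D_1W_+^\top-a_+a_+^\top,\qquad \Gamma=W_-D_1W_-^\top+a_-a_-^\top \tag{4}$$

are constant. They are signed versions of the imbalance conserved by gradient flow [2–4]. We call a level set of $(\Lambda,\Gamma)$ a *leaf*.

## 3 Analytical results

All proofs are in the Supplementary Material.

### 3.1 Toy example: One flipped and one unflipped neuron

Take $M=1$, $N=2$, $D_1=1$ and $D_2=\operatorname{diag}(1,-1)$. In the clock $\tau=\int_0^tE\,dt$, the weights obey linear equations. The unflipped neuron moves on a hyperbola, $W_+=ue^\tau+ve^{-\tau}$ and $a_+=ue^\tau-ve^{-\tau}$, as under gradient flow [2]. The flipped neuron moves on a circle. For constants $B$ and $\psi$, this gives

$$\dot\tau=s-u^2e^{2\tau}+v^2e^{-2\tau}-B\sin(2\tau+\psi).$$

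Without the unflipped neuron, $\tau$ runs forever when $B<|s|$. These are the periodic orbits found in [1]. If $uv\ne0$, the right side is positive far to the left and negative far to the right. Then $\tau$ converges to a zero and the network learns, although the loss may oscillate on the way.

### 3.2 Networks of any size

With several inputs, the error can change direction and there is no single clock. The conclusion of the toy example nevertheless survives.

**Theorem 1 (Which sign patterns learn).** *Let $M,N\ge1$ and $s^\top D_1s\neq0$. Curl flow learns from Lebesgue-almost every initialization if and only if*

$$D_1=I\quad\text{and}\quad D_2\neq-I. \tag{5}$$

*Under (5), all trajectories are bounded. Almost every trajectory either converges exponentially fast to a solution with $K\succeq0$, or has all its limit points in $\{E=0,\ \det K=0\}$.*

When $D_1=I$, the hypothesis on the teacher is simply $s\ne0$. A network with only readout flips, initialized as in (3), therefore learns with probability one for every $c$ and every $\alpha_r<1$.

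**Two monotone quantities.** Let $D_1=I$ and let $n=E/|E|$ be the direction of the error. The proof rests on the identity

$$\frac{d}{dt}\big(n^\top Kn-2\rho\big)=-2|\dot n|^2, \tag{6}$$

which holds for every $D_2$. In addition, the part of $W$ orthogonal to the teacher can only shrink.

The second fact reduces the late-time motion to that of a one-input network. Identity (6) then shows that a recurring loss spike would have to both start and end at a degenerate zero of the one-input dynamics. The conservation laws exclude this on almost every leaf. The only remaining obstacles are orbits on which all unflipped readout weights vanish, and we show that these are unstable.

**Small initial weights.** For $x\in\mathbb R^M$, let $x^+$ and $x^-$ be its components on the unflipped and flipped inputs, and put $\nu(x)=\big||x^+|-|x^-|\big|$.

**Theorem 2 (Zero-one law).** *Let $7\delta^2<\nu(s)$. For almost every initialization with $\|W(0)\|,|a(0)|\le\delta$, the following holds.*

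1. *If (5) holds, the weights converge to a solution with $K\succ0$, and $\mathcal L(t)=O(e^{-|s|t})$.*
2. *If (5) fails, the weights do not converge to any solution.*

In this regime, $N-1$ readout flips are compatible with exponential convergence. A single flipped input prevents convergence, however wide the network is.

### 3.3 Large networks

Now let $M,N\to\infty$, with $c\in(0,\infty)$, $\alpha_h$ and $\alpha_r<1$ denoting limiting ratios. The teacher is deterministic or independent of the student.

**Theorem 3 (Dimension-free learning time).** *Let $D_1=I$ and $\|W(0)\|,|a(0)|,|s|\le R$, where $R\ge1$. If $\Lambda$ has an eigenvalue $-\mu<0$, then*

$$\frac1T\int_0^T|E|\,dt\le\frac{1000R^3}{\mu\sqrt T}\qquad\text{for all }T\ge1. \tag{7}$$

*Suppose in particular that the initialization is (3), that $|s|\le2$, and that $\alpha_r<1/(1+c)$. Then, with probability tending to one, $\min_{t\le T}\mathcal L(t)\le C(c,\alpha_r)/T$ for all $T\ge1$.*

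The region $\alpha_r<1/(1+c)$ contains the whole stable readout phase of [1] (Supplement D.1). That phase has $\alpha_r\le1/2$, whereas Theorem 3 covers, for example, $c=0.1$ with 90% of the readout flipped.

**Theorem 4 (Global obstruction).** *Let $s\ne0$, $\alpha_h>0$ and $\bar\alpha=\min(\alpha_h,\frac12)$. Initialize as in (3), multiplying each layer by an arbitrary positive factor. If*

$$c>\frac{2(1-\alpha_r)}{1+2\sqrt{\bar\alpha(1-\bar\alpha)}},$$

*then, with probability tending to one, every solution on the initial leaf is linearly unstable and the weights converge to no solution.*

## 4 Related work

**Non-gradient learning.** The model, its Jacobian and the numerical observation of learning beyond the readout transition are due to [1]. Later work studies rotational terms in physical learning [5] and in regime switching [6], using different models. Convergence results also exist for feedback alignment [7, 8], where the readout follows its true gradient. We know of no earlier global convergence theorem for (1) with mixed signs beyond the case $M=N=1$ treated in [1].

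**Gradient flow in linear networks.** For $D_1=I$ and $D_2=I$, almost-everywhere convergence is known [9], and the conserved imbalance yields explicit rates [10, 11]. These arguments use the monotonicity of the loss. We borrow from [10] the idea that an imbalance eigenvalue keeps weights away from zero. The decay of weights orthogonal to the target is familiar from matrix factorization [12].

**Dynamical tools.** For constant $K$, the decrease of $n^\top Kn$ is the classical Rayleigh quotient flow [13]. What is specific to (6) is that the contribution of $\dot K$ is an exact derivative. Our use of center-stable manifolds follows [14, 15].

## 5 Discussion

The two layers respond to sign flips in opposite ways. Readout flips can destabilize typical solutions, but a single unflipped neuron still drives the loss to zero. Hidden-layer flips can remove every stable solution from the leaf on which training takes place. For small initial weights, this happens even inside the locally stable phase.

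Several questions remain. First, outside the range of Theorem 2 we prove that the loss vanishes, but we do not exclude the degenerate alternative in Theorem 1. Second, we do not claim that the thresholds in Theorems 3 and 4 are sharp. Third, our results concern the flow (1), whereas the main simulations in [1] also use finite samples and weight renormalization. Finally, the proof uses whitened inputs and a scalar output, so other inputs and architectures need further ideas.

# Supplementary Material

## A Preliminaries

### A.1 Unstable fixed points

**Lemma 1.** *Let $\Psi$ be a smooth diffeomorphism between open subsets of $\mathbb R^d$. The points whose iterates converge to a fixed point at which $D\Psi$ has spectral radius greater than one form a null set.*

*Proof.* By the center-stable manifold theorem [16, Theorem III.7], each such fixed point has a neighborhood with the following property: the points whose iterates never leave it lie on a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all such fixed points. The set in question lies in the union of the preimages of the corresponding submanifolds under the maps $\Psi^k$. □

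Applied to the time-one map of (1), the lemma shows that only a null set of initializations converges to solutions with $K\not\succeq0$.

### A.2 Boundedness and monotonicity

Let $D_1=I$ and $\|W(0)\|,|a(0)|\le R$. Then $\Lambda\preceq R^2I$ and $\Gamma\preceq2R^2I$. On the entire leaf we therefore have

$$\|W_-\|^2\le2R^2,\qquad \|W\|^2\le3R^2+\rho,\qquad K\succeq(\rho-2R^2)I. \tag{8}$$

If $E(0)=0$, the trajectory is constant. We disregard this case, so $E$ never vanishes, by (2). Define $\kappa=n^\top Kn$ and $H=\kappa-2\rho$. Then

$$\tfrac{d}{dt}|E|=-\kappa|E|,\qquad \dot n=-(K-\kappa I)n. \tag{9}$$

**Lemma 2.** *Identity (6) holds. If also $R\ge\max(1,|s|)$, then $\|W\|,|a|\le8R$ for all $t\ge0$, and $\int_0^\infty|\dot n|^2dt\le32R^2$.*

*Proof.* Since $\dot n\perp n$, equation (9) gives $\dot n^\top Kn=-|\dot n|^2$. Since $\dot Wn=|E|a$,

$$n^\top\dot Kn=\dot\rho+2(Wn)^\top D_2\dot Wn=\dot\rho+2a^\top D_2WE=2\dot\rho .$$

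Thus $\dot\kappa=-2|\dot n|^2+2\dot\rho$, which is (6).

While $\rho\ge4R^2$, the bounds (8) give $\kappa\ge\rho/2$ and $\dot\rho\le4\rho|E|$, so $\rho+8|E|$ does not increase. At a time when $\rho=4R^2$, we have $|E|\le R+2\sqrt7R^2\le7R^2$. Hence $\rho\le60R^2$ and $\|W\|^2\le63R^2$ at all times.

Finally, $H=n^\top W^\top D_2Wn-\rho$ is at most $R^2$ initially and always at least $-62R^2$. Integrating (6) finishes the proof. □

## B Learning under readout flips

This section proves the positive part of Theorem 1. Assume (5) and put $\sigma=|s|>0$. By Lemma 2, $H$ has a limit $H_\infty$, and the set $\Omega$ of limit points of the trajectory is nonempty, compact and invariant.

Rotate the inputs so that $s=(\sigma,0,\dots,0)$, and write $W=(p,V)$ with $p$ the first column. Then $E=(\epsilon,-r)$, where $\epsilon=\sigma-p^\top a$ and $r=V^\top a$. The flow reads

$$\dot p=\epsilon a,\qquad \dot a=D_2(\epsilon p-Vr),\qquad \dot V=-ar^\top. \tag{10}$$

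The function $Q=\|V\|_F^2$ satisfies $\dot Q=-2|r|^2$. So $r$ is square integrable. It is also Lipschitz in time, and therefore tends to zero. Hence $r=0$ on $\Omega$.

### B.1 Solutions in the limit set

**Lemma 3.** *Either the weights converge exponentially fast to a solution, or $H_\infty+2\rho=0$ at every solution in $\Omega$.*

*Proof.* Suppose $\theta(t_j)\to\theta^*$ with $t_j\to\infty$, $E(\theta^*)=0$ and $k=H_\infty+2\rho(\theta^*)\ne0$. Choose $T$ such that $|H-H_\infty|\le|k|/8$ on $[T,\infty)$.

Consider an interval in $[T,\infty)$ that contains $t_j$ and on which $|\rho-\rho(\theta^*)|\le|k|/8$. There $|\kappa-k|\le|k|/2$. Move forward from $t_j$ if $k>0$, and backward if $k<0$. In either case (9) gives

$$|E(t)|\le|E(t_j)|\,e^{-|k||t-t_j|/2}.$$

Since $|\dot\rho|\le C|E|$, we get $|\rho(t)-\rho(t_j)|\le2C|E(t_j)|/|k|$. For large $j$, the assumed bound on $\rho$ is therefore never attained. The estimate thus extends to $[t_j,\infty)$ if $k>0$, and to $[T,t_j]$ if $k<0$.

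The first case gives exponential convergence, because $|\dot\theta|\le C|E|$. The second gives $|E(T)|\le|E(t_j)|\to0$, which is impossible. □

### B.2 The other orbits in the limit set

Take an orbit in $\Omega$ with $E\ne0$. On it $r=0$, the matrix $V$ is constant, and $\epsilon$ never vanishes. In the clock $\tau=\int_0^t\epsilon\,dt$, equation (10) becomes $p'=a$, $a'=D_2p$. Hence, for constant vectors $u,v,p_0,a_0$,

$$p_+=ue^\tau+ve^{-\tau},\qquad a_+=ue^\tau-ve^{-\tau},$$
$$p_-=p_0\cos\tau+a_0\sin\tau,\qquad a_-=a_0\cos\tau-p_0\sin\tau .$$

It follows that

$$\dot\tau=\epsilon=f(\tau):=\sigma-|u|^2e^{2\tau}+|v|^2e^{-2\tau}-B\sin(2\tau+\psi). \tag{11}$$

Here $2B\ge0$ is the difference between the two eigenvalues of $X^\top X$, where $X$ has columns $p_-,a_-$. As $t$ ranges over $\mathbb R$, the clock covers a whole component $J$ of $\{f\ne0\}$.

The functions $e^\tau,e^{-\tau},\cos\tau,\sin\tau$ are linearly independent on $J$. Therefore $V^\top a\equiv0$ forces

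$$V_+^\top u=V_+^\top v=0,\qquad V_-^\top X=0. \tag{12}$$

Consequently, in each of the decompositions

$$\Lambda=V_+V_+^\top+2(uv^\top+vu^\top),\qquad \Gamma=V_-V_-^\top+XX^\top,$$

the two summands have orthogonal ranges. The numbers $2(u^\top v\pm|u||v|)$ thus belong to $\operatorname{spec}\Lambda\cup\{0\}$, and the eigenvalues of $X^\top X$ belong to $\operatorname{spec}\Gamma\cup\{0\}$. Write $\Delta(S)$ for the finite set of distances between points of $\operatorname{spec}S\cup\{0\}$, including zero. We have shown that

$$4|u||v|\in\Delta(\Lambda),\qquad 2B\in\Delta(\Gamma). \tag{13}$$

**Lemma 4.** *Almost every initialization has the following properties:*

- *(i) $\operatorname{rank}\Lambda\ge\min(N_+,M)$;*
- *(ii) $2\sigma\notin\Delta(\Gamma)$;*
- *(iii) no function (11) satisfying (13) has two distinct multiple zeros.*

*Proof.* Property (i) holds wherever a suitable minor of $\Lambda$ is nonzero. This minor is a nonzero polynomial, as one sees by taking $a_+=0$ and $W_+$ of full rank.

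For (iii), fix $A=2|u||v|$. We claim that two multiple zeros can occur for only countably many values of $B$, all positive. If $u=v=0$, a multiple zero requires $B=\sigma$. Otherwise put

$$g(x)=|u|^2e^x-|v|^2e^{-x},\qquad h(x)=B\sin(x+\psi).$$

Then $g'=\sqrt{g^2+A^2}>0$. At a multiple zero of $\sigma-g-h$,

$$(h,h')=\big(\sigma-g,\,-\sqrt{g^2+A^2}\big),\qquad\text{so}\qquad (\sigma-g)^2+g^2+A^2=B^2 .$$

At two distinct multiple zeros, $g$ must therefore take the values $g_\pm=\sigma/2\pm q$, where $q>0$ and $B^2=A^2+\sigma^2/2+2q^2$. The distance between these zeros is

$$L(q)=\int_{g_-}^{g_+}\frac{dg}{\sqrt{g^2+A^2}} .$$

The vector $(h,h')$ has length $B$ and rotates at unit speed. The inner product of its values at the two zeros gives

$$\big(A^2+\tfrac12\sigma^2+2q^2\big)\cos L(q)=g_+g_-+\sqrt{(g_+^2+A^2)(g_-^2+A^2)} . \tag{14}$$

If $A>0$, both sides are analytic for $q\in(0,\infty)$. If $A=0$, then $g$ has constant sign, so $q\in(0,\sigma/2)$, and both sides are analytic there. In each case $L$ takes every positive value. Equation (14) fails when $L=\pi$, because its right side is nonnegative. It therefore has only countably many solutions, which proves the claim.

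Now fix the initial $(W_+,a_+)$. This leaves finitely many values of $A$. Properties (ii) and (iii) then hold whenever $\Delta(\Gamma)$ avoids a certain countable subset of $(0,\infty)$. Scaling $(W_-,a_-)$ by $\lambda$ scales $\Delta(\Gamma)$ by $\lambda^2$, so each ray contains only countably many exceptions. The exceptional set is measurable, being a projection of a $\sigma$-compact set. Fubini's theorem in polar coordinates shows that it is null. If there are no flipped neurons, then $\Delta(\Gamma)=\{0\}$ and there are no exceptions. □

Define

$$\mathcal P=\big\{\theta:\ p_+=a_+=0,\ \ V_-^\top X=0,\ \ B<\sigma,\ \ V_+V_+^\top\succ0\big\}.$$

**Lemma 5.** *If (i)–(iii) hold, then $E\to0$ or $\Omega\subset\mathcal P$.*

*Proof.* Suppose $E\not\to0$, and take an orbit in $\Omega$ with $E\neq0$. On it $H=H_\infty$ and $n=\pm s/\sigma$, so

$$f'=-(\rho+p^\top D_2p)=-\kappa=-(H_\infty+2\rho).$$

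A finite endpoint of $J$ corresponds to a solution in $\Omega$. By Lemma 3, it is a multiple zero of $f$. Property (iii) therefore implies that $J$ is unbounded.

If $\sup J=\infty$, compactness of $\Omega$ forces $u=0$. As $f$ has no zeros for large $\tau$, property (ii) gives $B<\sigma$. Then $f>0$ everywhere and $J=\mathbb R$. So in all cases $\inf J=-\infty$. The same reasoning now gives $v=0$, $B<\sigma$, and $f>0$ on $J$. In particular, every such orbit satisfies

$$\limsup_{t\to-\infty}|E|\ge\sigma. \tag{15}$$

Suppose that $\Omega$ also contains a solution. Choose $0<\eta<\min(\sigma,\limsup_{t\to\infty}|E|)$. Take $t_j'\to\infty$ with $E(t_j')\to0$, and let $t_j$ be the first later time at which $|E|=\eta$. Since $\kappa$ is bounded, $t_j-t_j'\to\infty$. Any limit point of $\theta(t_j)$ then has $|E|=\eta$, and $|E|\le\eta$ along its entire backward orbit. This contradicts (15).

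Hence $\Omega$ contains no solution. Every orbit in it has $J=\mathbb R$, so $u=v=0$ and $B<\sigma$. The matrix $\Lambda=V_+V_+^\top$ has rank at most $M-1$, so (i) makes it invertible. Together with (12), this gives $\Omega\subset\mathcal P$. □

### B.3 The remaining orbits are unstable

On $\{\epsilon>0\}$, divide the vector field (10) by $\epsilon$, and let $\Psi$ be the time-$2\pi$ map of the resulting flow. On $\mathcal P$ this flow only rotates $X$, with $\epsilon\ge\sigma-B>0$. So $\Psi$ is defined near $\mathcal P$ and fixes each point of $\mathcal P$. Put

$$y=(y_1,y_2,y_3,y_4)=(p_+,\ a_+,\ V_-^\top p_-,\ V_-^\top a_-).$$

**Lemma 6.** *For each $\theta^*\in\mathcal P$ there is a constant $C$ such that, for all $\theta$ near $\theta^*$ on the same leaf,*

- *(a) $|\Psi\theta-\theta|\le C|y(\theta)|$;*
- *(b) $|y(\theta)|^2\le C\,\big(Q(\theta)-Q(\Psi\theta)\big)$;*
- *(c) $|Q(\theta)-Q(\theta^*)|\le C|y(\theta)|^2$.*

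*Proof.* We have $r=V_+^\top y_2+y_4$. In the rescaled time $\tau$,

$$y_1'=y_2,\qquad y_2'=y_1-\epsilon^{-1}V_+r,$$
$$y_3'=y_4-\epsilon^{-1}(a_-^\top p_-)\,r,\qquad y_4'=-y_3+\epsilon^{-1}\big(V_-^\top V_--|a_-|^2I\big)r .$$

This is a linear system for $y$ with bounded coefficients.

(a) Grönwall's inequality gives $|y|+|r|\le C|y(\theta)|$ on $[0,2\pi]$. This controls $p_+$ and $a_+$. The other weights satisfy $V'=O(|r|)$ and $(p_-,a_-)'=(a_-,-p_-)+O(|r|)$, so they return to within $O(|y(\theta)|)$ after time $2\pi$.

(b) We have $Q(\theta)-Q(\Psi\theta)=2\int_0^{2\pi}\epsilon^{-1}|r|^2d\tau$. If (b) fails, there are points $\theta_j\to\theta^*$ with $y(\theta_j)\neq0$ and $\int_0^{2\pi}|r|^2d\tau=o(|y(\theta_j)|^2)$. Along a subsequence, the normalized solutions $y/|y(\theta_j)|$ converge uniformly. The limit $\bar y$ is a nonzero solution of the linear system along the orbit of $\theta^*$, and it satisfies $V_+^\top\bar y_2+\bar y_4\equiv0$.

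The terms containing $r$ thus vanish. So $\bar y_2$ is a combination of $e^{\pm\tau}$, and $\bar y_4$ is a combination of $\cos\tau$ and $\sin\tau$. On this orbit $V_+^\top$ is constant and injective. Linear independence gives $\bar y_2=\bar y_4=0$, and hence $\bar y=0$, a contradiction.

(c) By (4),

$$Q=\operatorname{tr}\Lambda+\operatorname{tr}\Gamma-|p_+|^2+|a_+|^2-\operatorname{tr}X^\top X .$$

It suffices to control the last term. Let $\phi$ be the monic polynomial with simple roots at the points of $\operatorname{spec}\Gamma\cup\{0\}$. It annihilates the Gram matrix $G=(X,V_-)^\top(X,V_-)$. The off-diagonal blocks of $G$ are $O(|y|)$, so the upper left block of $\phi(G)$ equals $\phi(X^\top X)+O(|y|^2)$.

Thus $\phi(\lambda)=O(|y|^2)$ for both eigenvalues $\lambda$ of $X^\top X$. At $\theta^*$ these eigenvalues are roots of $\phi$. Because the roots are simple, each eigenvalue differs from its value at $\theta^*$ by $O(|y|^2)$. □

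**Convergence to one fixed point.** Suppose $\Omega\subset\mathcal P$. Then $\epsilon$ is eventually bounded below by a positive constant. For a large integer $t_0$, the points $\theta_k=\Psi^k\theta(t_0)$ lie on the trajectory and approach $\Omega$. On $\Omega$, the function $Q$ equals its limit $Q_\infty$. By compactness, (b) and (c) give some $\gamma\in(0,1)$ with

$$Q(\theta_{k+1})-Q_\infty\le(1-\gamma)\big(Q(\theta_k)-Q_\infty\big).$$

By (b), $|y(\theta_k)|$ decays geometrically. By (a), $\theta_k$ converges to a point of $\mathcal P$.

**Instability.** Let $\theta^*\in\mathcal P$, and let $w$ be a nonzero column of $V_+$. Define $\theta_\beta$ by replacing the two columns $(p_+,w)=(0,w)$ of $W_+$ with $(w\sin\beta,\,w\cos\beta)$. This preserves the leaf and lowers $Q$ by $|w|^2\sin^2\beta$.

By (b) and (c), each application of $\Psi$ near $\theta^*$ multiplies this deficit by at least $1+\gamma$, for some $\gamma>0$. For fixed $k$ and sufficiently small $\beta$, part (c) then gives

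$$(1+\gamma)^k|w|^2\sin^2\beta\le Q(\theta^*)-Q(\Psi^k\theta_\beta)\le C'|\Psi^k\theta_\beta-\theta^*|^2,$$

where $C'$ does not depend on $k$. Letting $\beta\to0$ yields $\|D\Psi(\theta^*)^k\|^2\ge(1+\gamma)^k/C'$. The spectral radius of $D\Psi(\theta^*)$ therefore exceeds one.

**Conclusion.** By Lemma 1 and a union over the integers $t_0$, only a null set of initializations has $\Omega\subset\mathcal P$. Lemmas 4 and 5 now give $E\to0$ almost everywhere.

Under the first alternative of Lemma 3, the limit has $K\succeq0$ outside a null set, by Lemma 1. Under the second, $\kappa\to0$. Also $\dot n\to0$, since $\dot n$ is Lipschitz and square integrable. Then $Kn=\kappa n-\dot n\to0$, so $\det K=0$ on $\Omega$. This proves the positive part of Theorem 1. □

## C Small initial weights and failure to learn

Let $m$ be the number of flipped inputs.

**Lemma 7.** *If $a\ne0$ and $K\succeq0$, then $\Lambda$ has at least $m$ eigenvalues that are at most $-\rho$.*

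*Proof.* The matrix $K_+=\rho D_1+W_+^\top W_+$ satisfies $K_+\succeq K\succeq0$. We count the negative eigenvalues of

$$\begin{pmatrix}\rho D_1&W_+^\top\\W_+&-I\end{pmatrix}$$

using each of its two Schur complements. Eliminating $-I$ leaves $K_+$, so the count is $N_+$. Eliminating $\rho D_1$ leaves $-I-\rho^{-1}W_+D_1W_+^\top$. So the count is also $m$ plus the number of eigenvalues of $W_+D_1W_+^\top$ above $-\rho$. Exactly $m$ eigenvalues of $W_+D_1W_+^\top$ are therefore at most $-\rho$. Finally, $\Lambda\preceq W_+D_1W_+^\top$. □

### C.1 Proof of Theorem 2

Suppose (5) holds, so that $\nu(s)=|s|$. At any solution on the leaf, (8) gives $|s|^2\le\rho(\rho+3\delta^2)$. Hence $\rho\ge|s|-\frac32\delta^2$, and

$$K\succeq\big(|s|-\tfrac72\delta^2\big)I\succ\tfrac12|s|I .$$

By Section B, for almost every initialization all limit points are such solutions. Then $K\succeq\frac12|s|I$ for large $t$, and part 1 follows from (2).

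If $D_1=I$ and $D_2=-I$, then $WW^\top+aa^\top\preceq2\delta^2I$. So $|W^\top a|\le2\delta^2<|s|$, and the loss stays bounded away from zero.

Finally let $D_1\ne I$, and suppose the leaf contains a solution with $K\succeq0$. Since $\|\Lambda\|\le2\delta^2$, Lemma 7 gives $\rho\le2\delta^2$. Hence $\|W_+D_1W_+^\top\|\le4\delta^2$. From $s=W^\top a$ and $K\succeq0$ we obtain

$$ss^\top\preceq\rho\,W^\top W\preceq2\rho\,W_+^\top W_++\rho^2I .$$

Therefore $s=\sqrt{2\rho}\,W_+^\top\xi+\rho\xi'$ for some vectors with $|\xi|^2+|\xi'|^2\le1$. The function $\nu$ is $\sqrt2$-Lipschitz and satisfies $\nu(x)^2\le|x^\top D_1x|$. Thus

$$\nu(s)\le\sqrt{2\rho\,\|W_+D_1W_+^\top\|}+\sqrt2\rho\le(4+2\sqrt2)\delta^2<7\delta^2,$$

a contradiction. Every solution on the leaf is therefore linearly unstable, and Lemma 1 applies. □

### C.2 Necessity in Theorem 1

For each sign pattern violating (5), we exhibit a set of positive measure on which the flow does not learn. The case $D_1=I$, $D_2=-I$ was settled in C.1.

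**Case $D_1\ne I$, $D_2=I$.** Put $\chi=s^\top D_1s\ne0$, so that $\nu(s)>0$. Take $\|W(0)\|,|a(0)|\le\delta$, with $\delta$ sufficiently small in terms of $s$. By Theorem 2, it suffices to show that learning would force the weights to converge.

Suppose $E\to0$. By (4),

$$(W^\top a)^\top D_1(W^\top a)=\rho^2+a^\top\Lambda a,\qquad |a^\top\Lambda a|\le2\delta^2\rho .$$

The left side of the identity tends to $\chi$. For small $\delta$, this forces $\chi>0$ and, for large $t$, $\frac12\sqrt\chi\le\rho\le2\sqrt\chi$.

Next we bound $W$. Rotate the unflipped inputs so that $s^+$ lies along the first coordinate. Write $W=(p,V,U)$, where $U$ holds the flipped columns. Since $\dot V=-aa^\top V$, we have $\|V\|\le\delta$. Then (4) gives

$$UU^\top+aa^\top\preceq pp^\top+3\delta^2I .$$

The component of $a$ orthogonal to $p$ thus has squared norm at most $3\delta^2$. So $|p|^2(\rho-3\delta^2)\le(p^\top a)^2$, and the right side tends to $|s^+|^2$. Hence $p$ and $U$ are bounded.

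Each eigenvalue of $D_1K$ is either $\rho$, or $\rho$ plus an eigenvalue of $WD_1W^\top=\Lambda+aa^\top$. All are therefore at least $\rho-2\delta^2$. It follows that $|\det K|$ is bounded below and $K^{-1}$ is bounded, for large $t$. Since $\dot K=O(|E|)$, the function $F=E^\top K^{-1}E$ eventually satisfies

$$\dot F=-2|E|^2+O(|E|^3)\le-|E|^2 .$$

As $F\to0$, we have $0\le F\le C|E|^2$, so $F$ decays exponentially. So does $\int_t^{t+1}|E|\le\sqrt{F(t)}$. Hence $|\dot\theta|$ is integrable and the weights converge.

**Case $D_1\ne I$, $D_2\ne I$.** We show that an open set of trajectories blows up. Write $W_-=(Y,Z)$, where $Z$ holds the flipped columns, and put $z=Z^\top a_-$. Consider initializations such that:

- the weights other than $Z$ and $a_-$ have total norm less than one;
- $\big|\|Z\|_F^2-|a_-|^2\big|<1$;
- $|z|$ exceeds a large constant.

They form a nonempty open set. Suppose that such a trajectory exists on $[0,1]$. All constants below depend only on $s$.

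Each unflipped column $w_j$ of $W$ obeys $\frac{d}{dt}|w_j|^2=2(s_j-E_j)E_j\le s_j^2/2$. These columns, and in particular $Y$, are thus bounded on $[0,1]$. Conservation of $\operatorname{tr}\Lambda$ then bounds $W_+$ and $a_+$. Conservation of $\operatorname{tr}\Gamma$ gives $\|Z\|_F^2\le|a_-|^2+C$.

Consequently $E^-=-z+O(1)$ and $E^+=O(1+|a_-|)$. By (1),

$$\dot z=-\big(|a_-|^2I+Z^\top Z\big)E^--Z^\top YE^+=\big(|a_-|^2I+Z^\top Z\big)z+O(1+|a_-|^2).$$

Also $|z|\le|a_-|^2+C$. Thus $\frac{d}{dt}|z|\ge|z|^2/4$ whenever $|z|$ is large. For large $|z(0)|$, this forces blow-up before time one, a contradiction. The proof of Theorem 1 is complete. □

## D Large networks

We use two results from random matrix theory.

- **Extreme singular values** [17]. Consider a matrix with about $\lambda_1M$ rows, about $\lambda_2M$ columns and independent $\mathcal N(0,1/M)$ entries. Its extreme singular values converge in probability to $\sqrt{\lambda_1}+\sqrt{\lambda_2}$ and $|\sqrt{\lambda_1}-\sqrt{\lambda_2}|$.
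- **Principal angles** [18]. Let $0<\alpha<x<1$. Take a uniformly random subspace of $\mathbb R^M$ of relative dimension $1-x$ and a fixed subspace of relative dimension $\alpha$. The empirical law of the squared cosines of their principal angles converges in probability. The support of the limit has right endpoint $\big(\sqrt{\alpha x}+\sqrt{(1-\alpha)(1-x)}\big)^2$.

Below, $x=\lim N_+/M=(1-\alpha_r)/c$.

### D.1 Proof of Theorem 3

**The deterministic bound.** Let $\xi$ be a unit eigenvector of $\Lambda$ with eigenvalue $-\mu$. Put $b=\xi^\top a_+$ and $w=W_+^\top\xi$. Then $b^2-|w|^2=\mu$ at all times, so we may choose the sign of $\xi$ to make $b>0$. By Lemma 2, the quantity $h=b+w^\top n$ satisfies

$$\frac{\mu}{16R}\le b-|w|\le h\le16R .$$

From $\dot b=w^\top E$ and $\dot w=bE$ we get $\dot h=|E|h+w^\top\dot n$. Integrating, and using Cauchy–Schwarz with Lemma 2,

$$\frac{\mu}{16R}\int_0^T|E|\,dt\le16R+8R\sqrt{32R^2T}\le62R^2\sqrt T .$$

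This proves (7).

**Gaussian initialization.** Under (3), the choice $R=2+c^{-1/2}$ is admissible with probability tending to one. It remains to bound $\mu$ from below. The hypothesis $\alpha_r<1/(1+c)$ means $\alpha_r<x$, so we can fix $\lambda$ with $\alpha_r<\lambda<\min(x,1)$.

By rotation invariance, assume that $a_+$ lies along the first coordinate. Let $w_1^\top$ be the first row of $W_+$, and let $G$ consist of the next $\lfloor\lambda M\rfloor$ rows. Define

$$\zeta=\big(1,\ -(GG^\top)^{-1}Gw_1,\ 0\big).$$

Then $W_+^\top\zeta$ is the projection of $w_1$ onto $\ker G$, and its squared norm tends to $1-\lambda$. Also $(\zeta^\top a_+)^2\to1-\alpha_r$. Hence, in probability,

$$\zeta^\top\Lambda\zeta\to\alpha_r-\lambda<0,\qquad |\zeta|^2\le1+(1-\sqrt\lambda)^{-2}+o(1).$$

So $\mu$ can be taken larger than a positive constant depending only on $c$ and $\alpha_r$. The bound on the loss follows from (7). □

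*Remark (comparison with the stable phase).* Suppose $1/(1+c)\le\alpha_r<1$. Then $0<x\le\alpha_r$, and $\alpha_r/c=x\alpha_r/(1-\alpha_r)\ge x^2/(1-x)$. Under (3), the norm of $W_-$ restricted to $\ker W_+$ tends to

$$\sqrt{1-x}+\sqrt{\alpha_r/c}\ \ge\ (1-x)^{-1/2}>1 .$$

Since $\rho\to1$, the matrix $K$ has a negative eigenvalue with probability tending to one. The stable readout phase of [1] therefore lies inside the region covered by Theorem 3.

### D.2 Proof of Theorem 4

The hypothesis says that $0<x<\frac12+\sqrt{\bar\alpha(1-\bar\alpha)}$. Choose $\alpha\in(0,\min(x,\bar\alpha))$ such that $x<\frac12+\sqrt{\alpha(1-\alpha)}$. Write $x=\sin^2\varphi$ and $\alpha=\sin^2\varphi'$, with both angles in $(0,\pi/2)$. Then $0<\varphi-\varphi'<\pi/4$.

Apply the result on principal angles to $\mathcal K=\ker W_+(0)$ and the span of $\lfloor\alpha M\rfloor$ flipped inputs. The right endpoint equals $\cos^2(\varphi-\varphi')>\frac12$. With probability tending to one, $\mathcal K$ therefore contains a plane whose nonzero vectors have more than half of their squared norm on flipped inputs. The form $D_1$ is negative definite on this plane.

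Let $S=W_+(0)D_1W_+(0)^\top$. If $S$ is negative definite on a subspace $\mathcal U$, then $D_1$ is negative definite on $D_1W_+(0)^\top\mathcal U$. The latter subspace has the same dimension as $\mathcal U$ and is $D_1$-orthogonal to $\mathcal K$. Hence $S$ has at most $m-2$ negative eigenvalues.

Since $\Lambda$ is a rank-one perturbation of $S$, it has at most $m-1$ negative eigenvalues. Every solution has $a\ne0$, because $s\ne0$. By Lemma 7, no solution on the leaf has $K\succeq0$. By Lemma 1, convergence to such unstable solutions has probability zero. □
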